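# A Short Proof of Identifiability for Temporal Causal Representations with Instantaneous Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent variables behind a time series are harder to recover when they interact within a single time step. Li et al. (2025) assert that, under sufficient variability and a sparse latent process, a sparsest model of the observations recovers the latent Markov network and each latent variable. We give a short, self-contained proof for every lag and window length. It rests on the Taylor expansion of one linear combination of scores, and it needs only one derivative of the mixing function. The sparsity condition in our proof is implied by the original requirement of empty intimate neighbor sets, and we show that it is also necessary. The published statement can be read more broadly than the theorem proved here. We give explicit counterexamples to those broader readings.

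## 1 Introduction

Many time series are indirect measurements of interacting factors, and causal representation learning asks when the measurements determine these factors. For a general nonlinear measurement map they do not, even if the factors are independent (Hyvärinen & Pajunen, 1999).

Positive results therefore use additional structure. Auxiliary variables (Hyvärinen et al., 2019), temporal dependence (Yao et al., 2022) and sparse mechanisms (Lachapelle et al., 2022) can each identify conditionally independent factors. Instantaneous relations have been handled through interventions (Lippe et al., 2023) and through grouped observations (Morioka & Hyvärinen, 2024). Zhang et al. (2024) instead minimize the number of edges in a latent Markov network, given data from several domains. Li et al. (2025) carry this idea to time series, where the history takes the place of the domain. Their main result, Theorem 2, gives component-wise identifiability. Appendix A discusses this literature further.

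Their proof differentiates a change-of-variables formula three times. It then solves a linear system whose unknowns involve first and second derivatives of the mixing map, and finishes with a case analysis on the network.

We avoid this computation. Sufficient variability provides a combination of scores that agrees, to second order at a chosen point, with the square of a linear form. Conditional independence forces the alternating sum of this function over four nearby points to vanish. Comparing the two facts gives the required constraint on the Jacobian. One inclusion between neighborhoods then yields both conclusions of the theorem.

The statement itself needs care. It refers to a Markov network in the variability assumption, in the sparsity assumption and in the edge count. We prove it when these are the same network, over any window of timestamps, and the intimate neighbor sets are empty. We do not prove two broader readings, because they are false (Appendix C). One allows a nonempty intimate neighbor set when a child has an empty one. The other assumes variability for a single timestamp while using the network of a longer window.

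## 2 Problem Setup

### 2.1 Generative Model with Instantaneous Relations

Observations are generated from latent variables $z_t\in\mathbb R^n$ by

$$x_t=g(z_t),\qquad z_{t,i}=f_i\big(\mathrm{Pa}_d(z_{t,i}),\mathrm{Pa}_e(z_{t,i}),\epsilon_{t,i}\big).\tag{1}$$

The noises are independent, the delayed parents $\mathrm{Pa}_d$ lie in the previous $\tau$ timestamps, and the instantaneous parents $\mathrm{Pa}_e$ lie in $z_t$. An estimated model has the same form and is written with hats. Both $g$ and $\hat g$ are $C^1$ diffeomorphisms from $\mathbb R^n$ onto the observation space.

Fix a window of $L\ge1$ consecutive timestamps containing $t$. Let $c\in\mathbb R^d$, with $d=nL$, collect its latent variables. Let $u$ collect those of the $\tau$ timestamps before it, and put

$$\ell(c,u)=\log p(c\mid u).$$

For $L=\tau=1$, we have $c=z_t$ and $u=z_{t-1}$. Transition densities will be positive and continuous, so $u$ has full support once the initial timestamps have passed. We always use the continuous versions of conditional densities.

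The **Markov network** $\mathcal M$ has the coordinates of $c$ as vertices. Distinct vertices $a,b$ are nonadjacent when $c_a$ and $c_b$ are independent given $u$ and the other coordinates. Equivalently,

$$\log p(c\mid u)=(\text{a function free of }c_a)+(\text{a function free of }c_b).\tag{2}$$

We write $|\mathcal M|$ for the number of edges, and $N[a]$ for $a$ together with its neighbors. The estimated counterparts are $\hat{\mathcal M}$ and $\hat N[a]$.

### 2.2 Identifiability

**Definition 1 (Component-wise Identification).** An estimated model is *observationally equivalent* if it gives the process $(x_t)$ its true law. It is *minimal* if it has the smallest $|\hat{\mathcal M}|$ among such models. It *identifies the latent variables component-wise* if $h=g^{-1}\circ\hat g$ has the form $h_i(y)=\eta_i(y_{\pi(i)})$ for a permutation $\pi$ and bijections $\eta_i:\mathbb R\to\mathbb R$.

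Under observational equivalence we may take $z_s=h(\hat z_s)$ at every timestamp. Thus $c=H(\hat c)$, where $H=(h,\dots,h)$. The true and estimated histories determine each other, so we can condition both models on $u$:

$$\log\hat p(\hat c\mid u)=\ell(H(\hat c),u)+\log|\det DH(\hat c)|.\tag{3}$$

## 3 Identification Results

Theorem 1 constrains the Jacobian of $H$ for any observationally equivalent model. Theorem 2 adds minimality and identifies the network and the variables. Proposition 1 shows that its sparsity assumption cannot be weakened.

### 3.1 Relating the True and Estimated Latent Variables

By a **score** we mean a function of $c$ of the form $F_{m,u}(c)=\partial\ell(c,u)/\partial u_m$.

**Theorem 1 (Constraint on the Jacobian).** *Consider an observationally equivalent model, and assume the following.*

- *A1 (Smooth and Positive Density): The true transition density is positive and three times differentiable.*
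- *A2 (Sufficient Variability): At every $c$, the vectors*

$$w(m,u)=\big(\partial_a^2F_{m,u}(c)\big)_a\oplus\big(\partial_aF_{m,u}(c)\big)_a\oplus\big(\partial_a\partial_bF_{m,u}(c)\big)_{\{a,b\}\text{ an edge of }\mathcal M}$$

  *span $\mathbb R^{2d+|\mathcal M|}$ as $m$ and $u$ vary. Here $\oplus$ denotes concatenation.*

*Let $k\ne l$ be nonadjacent in $\hat{\mathcal M}$, and let $b\in N[a]$. Then at every point the Jacobian $J=DH$ satisfies*

$$J_{ak}J_{bl}=0.\tag{4}$$

**Proof Sketch.** For $v\in\operatorname{span}(e_a,e_b)$, A2 gives a combination $F$ of scores with gradient $0$ and Hessian $vv^\top$ at the chosen point. The alternating sum of $F\circ H$ over a square of side $\varepsilon$ in the directions $k,l$ vanishes. Its leading term is $\varepsilon^2(v^\top Je_k)(v^\top Je_l)$. Appendix B.1 has the full proof.

**Discussion.** For $L=\tau=1$, A1 and A2 are the assumptions of Theorem 1 of Li et al. For other windows, A2 is the version in their Appendix B.2. They leave "at every $c$" implicit, although their proof uses it. Allowing both $m$ and $u$ to vary only weakens the hypothesis. The cases $a=b$ and $a\neq b$ of (4) are the two conclusions of their Theorem 1, in the derivative form in which they prove them.

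### 3.2 Identifying the Latent Variables

**Definition 2 (Intimate Neighbor Set; Zhang et al., 2024).** Write $(s,i)$ for the vertex of $z_{s,i}$. Then

$$\Psi(z_{s,i})=\{z_{s,j}: j\ne i,\ N[(s,i)]\subseteq N[(s,j)]\}.$$

These are the variables at time $s$ that are adjacent to $z_{s,i}$ and to all its other neighbors.

**Theorem 2 (Identification of the Network and the Variables).** *Assume A1 and A2, and consider a minimal model.*

*(i) The networks $\hat{\mathcal M}$ and $\mathcal M$ are isomorphic.*

*(ii) The model identifies the latent variables component-wise, provided that the following holds.*

- *A3′ (Sparse Latent Process): For each ordered pair $i\ne j$, some timestamp $s$ in the window has $z_{s,j}\notin\Psi(z_{s,i})$.*

**Proof Sketch.** Relabel the estimated variables so that $J$ has nonzero diagonal at a given point. Then (4) says that $J_{ak}\ne0$ implies $N[a]\subseteq\hat N[k]$. The case $k=a$ gives (i), and the case $k\ne a$ gives (ii). Appendix B.2 has the full proof.

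**Discussion.** The first clause of assumption A3 of Li et al. requires $\Psi(z_{t,i})=\emptyset$ for all $i$. This is A3′ with $s=t$ for every pair. Since the window is arbitrary, our result covers their Theorem 2 and their Corollary 1 together, with A2 taken for that window. Statement (i) needs no sparsity assumption.

The freedom to choose $s$ admits more networks. Consider the moral graph, over two timestamps, of the edges $z_{s,1}\to z_{s,2}$ and $z_{s-1,i}\to z_{s,i}$. Its only missing edge joins $z_{t-1,1}$ and $z_{t,2}$, so $\Psi(z_{t,2})\ne\emptyset$. Nevertheless A3′ holds, with $s=t$ for the pair $(1,2)$ and $s=t-1$ for the pair $(2,1)$.

**Proposition 1 (Necessity of the Sparsity Assumption).** *Assume A1 and A2. If A3′ fails, then some minimal model does not identify the latent variables component-wise.*

**Proof Sketch.** If the pair $(i,j)$ violates A3′, the substitution $z_{s,i}=\hat z_{s,i}+\hat z_{s,j}$ creates no edge. Appendix B.3 has the full proof.

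### 3.3 Comparison with Existing Proofs

Table 1 compares our argument with the original. The closest other argument is that of Zhang et al. (2024), which also obtains (4) from cross derivatives of the estimated log density. That paper and the later results of Ng et al. (2025) and Yamada et al. (2026) assume $C^2$ mixing maps. Here the estimated density is never differentiated in $\hat c$, so second derivatives of $h$ never appear and need not be eliminated. The graph-theoretic half of our proof condenses the argument of Zhang et al.

*Table 1: The steps of the two proofs.*

| Step | Li et al. (2025) | This paper |
|---|---|---|
| Jacobian determinant | Differentiated twice, then removed | Cancels from a four-term identity |
| Constraint (4) | Chain-rule expansion and a linear system | Taylor expansion of one function |
| Network | Separate arguments for instantaneous and delayed edges | One neighborhood inclusion |
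| Variables | Cases according to adjacency | The same inclusion |
| Derivatives of $h$ used | Three | One |

## 4 Conclusion

Under sufficient variability, one Taylor expansion and one edge count identify the latent Markov network. All minimal models identify the latent variables exactly when A3′ holds.

Two limitations remain. First, A2 requires $\tau\ge L$, since otherwise no score depends on the last timestamp of the window. Using temporal context for a lag-one process therefore needs a further hypothesis, as Examples 2 and 3 confirm. Second, we have not treated the orientation of edges, which is the subject of Theorem 3 of Li et al.

## Appendix A: Related Works

### A.1 Identifiability through Markov Networks

Constraint (4), intimate neighbors and the edge count are due to Zhang et al. (2024). Li et al. (2025) introduced the temporal formulation. Ng et al. (2025) add third-order conditions to recover a directed graph. Yamada et al. (2026) separate intimate neighbors through past and future variables, using an auxiliary variable and an explicit cross-time variability condition.

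### A.2 Origins of the Proof Ingredients

Cancelling the Jacobian determinant by varying a conditioning variable is standard in nonlinear ICA, as is fixing the permutation by continuity (Hyvärinen et al., 2019). Our four-point identity is the finite-difference form of the cross-derivative criterion of Lin (1997). Montagna (2025) uses the simple transformation of Hessians at a critical point, namely the mean of Gaussian sources. Our step is to use A2 to create a critical point with rank-one Hessian at any prescribed location, and to apply the four-point identity there.

Extracting a permutation from a nonzero determinant appears in Lachapelle et al. (2022) and Zhang et al. (2024). Using the same latent value at different timestamps appears in Lachapelle et al. (2026). Draisma et al. (2013) describe the linear maps preserving a Gaussian graphical model through neighborhood inclusions. The row and column operation in our Proposition 1 comes from their Proposition 2.2. We do not invoke any of these results in the proofs below.

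## Appendix B: Proofs

### B.1 Proof of Theorem 1

Fix $\hat c$, and put $c=H(\hat c)$ and $J=DH(\hat c)$. For $\varepsilon>0$ define

$$\Delta\phi=\phi(\hat c+\varepsilon e_k+\varepsilon e_l)-\phi(\hat c+\varepsilon e_k)-\phi(\hat c+\varepsilon e_l)+\phi(\hat c).$$

Since $k$ and $l$ are nonadjacent, (2) gives $\Delta\log\hat p(\cdot\mid u)=0$ for every $u$. Substitute (3) and differentiate in $u_m$. The determinant does not depend on $u$, so

$$\Delta(F\circ H)=0\tag{5}$$

for every score $F$, and hence for every linear combination of scores.

Let $v\in\operatorname{span}(e_a,e_b)$. The matrix $vv^\top$ vanishes at all nonadjacent pairs of $\mathcal M$, because $b\in N[a]$. By (2), so does the Hessian of every score. By A2, the remaining Hessian entries and the gradient at $c$ can be prescribed freely. Hence some linear combination $F$ of scores has

$$\nabla F(c)=0,\qquad\nabla^2F(c)=vv^\top.$$

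By A1, $F$ is twice differentiable. Since $H(\hat c+\delta)=c+J\delta+o(|\delta|)$, Taylor's formula gives

$$F(H(\hat c+\delta))=F(c)+\tfrac12(v^\top J\delta)^2+o(|\delta|^2).$$

Equation (5) now reads

$$0=\varepsilon^2(v^\top Je_k)(v^\top Je_l)+o(\varepsilon^2).$$

Thus the linear forms $v\mapsto v^\top Je_k$ and $v\mapsto v^\top Je_l$ have product zero on $\operatorname{span}(e_a,e_b)$, so one of them vanishes identically there. In the first case $J_{ak}=0$, and in the second $J_{bl}=0$. ∎

### B.2 Proof of Theorem 2

Fix $y\in\mathbb R^n$. Some term in the expansion of $\det Dh(y)$ is nonzero. After relabeling the estimated variables, in the same way at every timestamp, $A=Dh(y)$ therefore has nonzero diagonal. So does the Jacobian $J=\operatorname{diag}(A,\dots,A)$ of $H$ at $(y,\dots,y)$. It follows that

$$J_{ak}\ne0\quad\Longrightarrow\quad N[a]\subseteq\hat N[k],\tag{6}$$

because any $b\in N[a]\setminus\hat N[k]$ would give $J_{ak}J_{bb}=0$ by (4).

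**(i)** Taking $k=a$ in (6) shows that every edge of $\mathcal M$ is an edge of $\hat{\mathcal M}$. The true model is observationally equivalent to itself, so minimality gives $|\hat{\mathcal M}|\le|\mathcal M|$. Hence $\hat{\mathcal M}=\mathcal M$ after the relabeling.

**(ii)** Now $\hat N=N$. If $A_{ij}\ne0$ with $i\ne j$, then (6) gives $z_{s,j}\in\Psi(z_{s,i})$ for every $s$ in the window, contrary to A3′. So $A$ is diagonal.

In the original labeling, $Dh(y)$ thus has exactly one nonzero entry in each row and column, for every $y$. The open sets

$$U_\pi=\{y:\partial h_i(y)/\partial y_{\pi(i)}\ne0\text{ for all }i\},$$

indexed by permutations, are therefore disjoint and cover $\mathbb R^n$. By connectedness, one of them is all of $\mathbb R^n$. For this $\pi$ we have $h_i(y)=\eta_i(y_{\pi(i)})$, and each $\eta_i$ is bijective because $h$ is. ∎

### B.3 Proof of Proposition 1

Suppose $i\ne j$ and $N[(s,i)]\subseteq N[(s,j)]$ throughout the window. At every timestamp define $\hat z_s$ by $z_{s,i}=\hat z_{s,i}+\hat z_{s,j}$, leaving the other coordinates unchanged, and compose $g$ with this linear map.

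Any positive continuous transition density can be realized in the form (1), by generating the coordinates one at a time with conditional quantile functions. We have therefore defined an observationally equivalent model. It does not identify the variables component-wise.

The Hessian of its log density in $\hat c$ is obtained from $\nabla_c^2\ell$ as follows. For each $s$ in turn, add column $(s,i)$ to column $(s,j)$, and do the same for the rows. By the neighborhood inclusion, each such operation preserves the zeros at nonadjacent pairs of $\mathcal M$. An identically vanishing mixed partial derivative gives a decomposition (2), so $\hat{\mathcal M}\subseteq\mathcal M$.

Finally, (6) was derived without minimality. Its case $k=a$ shows that every observationally equivalent model has at least $|\mathcal M|$ edges. The constructed model is therefore minimal. ∎

## Appendix C: Discussion of Assumptions

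This appendix refutes the broader readings mentioned in the introduction. It is not needed for the proofs above. Each process is specified by its transition density, and we take $g$ to be any diffeomorphism.

The first two examples use a common construction. For a graph $G$ on $\{1,\dots,n\}$, list the $D=2n+|G|$ monomials $z_i$, $z_i^2$ and $z_iz_j$ (for edges $\{i,j\}$) as $q_1,\dots,q_D$. Put

$$Q_G(z;\sigma)=-D|z|^2+\sum_{r=1}^D\sin(r\sigma)\,q_r(z).$$

The quadratic part is negative definite, so $e^{Q_G}$ normalizes to a family of Gaussian densities with network $G$. The functions $\cos(r\sigma)$ are linearly independent. Hence the derivatives of the log density in $\sigma$ span all the $q_r$, up to additive constants. Combinations of the $q_r$ realize any gradient and any Hessian supported on $G$ and the diagonal, at any given point. Varying $\sigma$ therefore gives A2.

### C.1 The Second Clause of A3

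The second clause of A3 in Li et al. concerns a variable with a nonempty intimate neighbor set and an instantaneous child whose set is empty. Required of all variables at once, it is contradictory. Allowed as an alternative for each variable separately, it makes the theorem false.

**Example 1.** Let $G$ be the cycle $2,3,4,5$ together with the edge $\{1,2\}$. For any $L$, take $\tau=L$ and let $z_s$ have conditional density proportional to $\exp Q_G(z_s;\sum_m z_{s-L,m})$. Each timestamp of the window is driven by its own part of the history. Thus $\mathcal M$ consists of $L$ disjoint copies of $G$, and A1 and A2 hold.

The only nonempty intimate neighbor sets are $\Psi(z_{s,1})=\{z_{s,2}\}$. Generate the coordinates in the order $1,\dots,5$. Then $z_{s,2}$ is a child of $z_{s,1}$, since integrating out coordinates $3,4,5$ leaves the coefficient of $z_1z_2$ unchanged. So every variable satisfies one of the two clauses. But A3′ fails for the pair $(1,2)$, and Proposition 1 gives a minimal model that violates (ii).

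### C.2 Temporal Context with Variability for One Timestamp

In both remaining examples $\tau=1$, and A2 is assumed only for $L=1$. We write $u=z_{t-1}$ and $z=z_t$. First suppose that a longer window is used only to compute the intimate neighbor sets.

**Example 2.** Let $n=3$, let $G$ have the single edge $\{2,3\}$, and take

$$p(z\mid u)\propto\exp\big(Q_G(z;u_1)+u_2z_2+u_3z_3\big).$$

A2 holds for $L=1$. For $i=2,3$, the only neighbor of $z_{t-1,i}$ at time $t$ is $z_{t,i}$. In the window $\{t-1,t\}$, the variable $z_{t,1}$ has no neighbor at time $t$. In the window $\{t-1,t,t+1\}$, it is the only neighbor of $z_{t+1,1}$ at time $t$. So all sets $\Psi(z_{t,i})$ are empty in both windows.

Now rotate coordinates $2,3$ by $45^\circ$ at every timestamp. This preserves $u_2z_2+u_3z_3$, so it creates no delayed edge, and it creates no edge in the network for $L=1$. By the lower bound in Appendix B.3, the rotated model is minimal for $L=1$. It violates (ii).

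Next suppose that edges are counted in the longer window, as in the restatement in Appendix B.3 of Li et al. The following example satisfies A2 even if a single, arbitrarily chosen coordinate $u_m$ must supply all the variability.

**Example 3.** Let $n=4$ and $u_5=u_1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Choose sixteen distinct numbers $\alpha_{ir}>0$, and put

$$p(z\mid u)=\prod_{i=1}^4\Big[\varphi(z_i)\prod_{r=1}^4\Big(1+\tfrac12\cos\big(2^r\pi\,\Phi(z_i)+\alpha_{ir}(u_r-u_{r+1})\big)\Big)\Big].$$

Each bracket integrates to one. To see this, substitute $x=\Phi(z_i)$ and note that no nonempty signed sum of distinct powers of two vanishes. Thus A1 holds.

For A2, fix $z$ and $m$, and regard the eight entries of $w(m,u)$ as meromorphic functions of $u_m$. The derivative of $\log(1+\frac12\cos\theta)$ has only simple poles, lying on the lines $\operatorname{Im}\theta=\pm\operatorname{arcosh}2$. On the line $\operatorname{Im}u_m=(\operatorname{arcosh}2)/\alpha_{im}$, therefore, only the entries $\partial_iF_{m,u}$ and $\partial_i^2F_{m,u}$ have poles. Their orders are two and three, respectively. The eight entries are thus linearly independent functions of $u_m$, which proves A2 for $L=1$.

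Consider any window of length $L\ge2$. Consecutive timestamps are joined by all 16 edges. The last timestamp has no internal edge, and each earlier one carries the cycle $1,2,3,4$. Hence $|\mathcal M|=20(L-1)$. All intimate neighbor sets are empty, both in this window and for $L=1$.

Substitute $z_i=\hat z_i+\hat z_4$ for $i\le3$, and $z_4=\hat z_4$. The differences $u_r-u_{r+1}$ become $\hat u_1-\hat u_2$, $\hat u_2-\hat u_3$, $\hat u_3$ and $-\hat u_1$. Each timestamp acquires at most the three edges $\{i,4\}$. Each transition within the window contributes at most 12 delayed edges, and the two edges $\{1,2\},\{2,3\}$ in its earlier timestamp. Therefore

$$|\hat{\mathcal M}|\le3L+14(L-1)\le20(L-1)=|\mathcal M|.$$

If the true model is minimal, then so is the substituted model, and (ii) fails. Otherwise every minimal model has fewer edges than $\mathcal M$, and (i) fails.
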